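# An Ω(nm) communication lower bound for deterministic training of weakly $l_1$ regularized linear classifiers on tall, feature-partitioned data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a dataset are spread over several nodes, a common way to save communication is to do more optimization inside each node. We bound what this can achieve for deterministic methods. Take $n$ examples, $m$ features in a fixed balanced partition, regularization constant $\lambda$, and any of the usual convex classification losses. Put $k=\min\{m,\ \sqrt n/\log n,\ \lambda^{-1/9}\}$. For large $k$, every deterministic protocol that minimizes the $l_1$ regularized objective to a small constant accuracy sends $\Omega(nk)$ bits on some input. Local computation, the form of the messages and the number of rounds are unrestricted. For $m\le\sqrt n/\log n$ and $\lambda\le m^{-9}$ the bound is $\Omega(nm)$, so sending the entire dataset is optimal up to a logarithmic factor. A similar bound holds for finding a linear separator. The proof uses an adversary guided by the largest density of the remaining inputs in an ellipsoidal window.

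**Keywords:** Distributed learning, $l_1$ regularization, communication complexity

## 1. Introduction

Distributed solvers for sparse linear classifiers often give each node a block of features. The nodes must then combine their contributions to the $n$ classifier outputs, and on a commodity cluster this exchange dominates the running time. Mahajan, Keerthi and Sundararajan (2014) designed their DBCD method around this fact. It selects variables greedily and optimizes the true objective within each node, so that fewer exchanges are needed. They left the complexity theory of this approach open.

The underlying question is how much communication local computation can replace. Known iteration lower bounds restrict how a node may update its variables. They do not cover a node that uses its knowledge of its own columns to build a sketch, a preconditioner or a code. *We prove that on tall, weakly regularized problems no deterministic method, whatever it computes locally, beats sending the whole dataset by more than a logarithmic factor in the worst case.*

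Section 2 defines the model and lists the contributions. Section 3 discusses related work, and Section 4 explains the main obstacle. Section 5 describes the adversary and states the theorems. Section 6 draws consequences for existing methods, and Section 7 concludes. The proofs are in the appendix.

## 2. A generic protocol

**Problem formulation.** The data matrix $X$ has rows $x_1^T,\dots,x_n^T$ and $m$ columns. The labels $c_i\in\{1,-1\}$ are public. For $\lambda\ge0$ the objective is

$$F(w)=\frac1n\sum_{i=1}^n \ell(c_i\,w^Tx_i)+\lambda\|w\|_1,$$

and $F^*$ is its infimum. The columns are divided among $P\ge2$ nodes by a partition that is fixed before the data. We use two conditions.

**P1.** The loss $\ell:\mathbb R\to[0,\infty)$ is convex, and $\ell(t_0)<\ell(0)$ for some $t_0>0$.

**P2.** The nodes are divided into two groups, each holding at least $m/4$ features.

The logistic, hinge, squared hinge, least squares and Huber losses satisfy P1.

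**Generic protocol.** Algorithm 1 describes the methods covered.

> **Algorithm 1: A generic deterministic protocol**
>
> Repeat for any number of rounds:
>
> (a) Each node performs any deterministic computation on its columns and the messages it has received.
>
> (b) The nodes exchange bit strings.
>
> Finally, each node outputs the weights of its own features.

The *cost* is the largest number of bits, over all inputs, that pass between the two groups. Traffic inside a group is free, and timing carries no information. The groups are therefore the two players, Alice and Bob, of an ordinary communication protocol.

**Contributions.**

1. Under P1 and P2, we prove that constant accuracy has deterministic cost $\Omega(n\min\{m,\sqrt n/\log n,\lambda^{-1/9}\})$ once the minimum is large. When the minimum equals $m$, this is tight up to a factor $O(\log m)$.
2. We obtain this from a lower bound for finding an approximate null vector of the difference of two tall matrices. It holds for deterministic protocols with unlimited interaction.
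3. We deduce worst-case bounds on the number of outer iterations of deterministic solvers and on the deterministic cost of finding a linear separator.

## 3. Related Work

**Feature-partitioned solvers.** DBCD, distributed GLMNET (Trofimov and Genkin, 2014), the framework of Smith et al. (2015) and feature-split ADMM (Boyd et al., 2011) all aggregate an $n$-vector per outer iteration. With deterministic selection rules and inner solvers they are instances of Algorithm 1.

**Restricted update rules.** The closest earlier result is by Chen, Luo and Zhang (2016), following Arjevani and Shamir (2015). They prove that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed for condition number $\kappa$, provided updates stay in a prescribed linear span. Kornowski and Shamir (2024) prove deterministic lower bounds for linear separation from matrix-vector products. Neither model allows arbitrary messages.

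**Bit complexity with partitioned features.** Huang et al. (2022) reduce Equality to deterministic coreset construction, which gives $\Omega(n)$ bits. Chen and Zhang (2026) show that the total cost of sparse regression on well-conditioned random designs has order $Pn\log n$, in a suitable range of $P$. For two nodes both bounds are nearly linear in $n$. Ours supplies the additional factor $m$.

**Linear algebra.** Quadratic lower bounds are known for exact singularity testing (Chu and Schnitger, 1991) and exact linear systems (Vempala, Wang and Woodruff, 2020). Dagan, Kur and Shamir (2019) treat approximate null vectors, but only for one-way protocols.

**Sources of the technique.** Our promise comes from the list problem of Mehlhorn and Schmidt (1982), which asks whether two lists agree in some position. Following a protocol while reacting to coordinates that lose entropy is the simulation idea of Raz and McKenzie (1999); see Loff and Mukhopadhyay (2019) for Equality. Maximizing a density over convex windows has a parallel in the Kakeya work of Wang and Zahl (2025). The determinant count in Lemma 2 is a standard argument. We use no theorem from these works.

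## 4. The lower bound: Motivation

Give Alice a matrix $A$ and Bob a matrix $B$, both $N\times d$, that agree in some column. A good classifier for a suitable dataset reveals a unit vector $v$ with $(A-B)v\approx0$.

Finding the common column is hard for deterministic protocols, by the rank method. But $v$ need not point to a common column. It can combine columns that differ. Counting rectangles does not help either, since a common column is a certificate of only $O(N\log d)$ bits.

We use an adversary who begins by pretending that $A=B$. When the protocol learns too much, he allows one more column to differ and uses the difference to rule out candidate vectors. The resulting linear conditions on $v$ are triangular. A triangular system can be exponentially ill conditioned, so these conditions alone do not exclude an approximate solution.

To avoid this loss we attach a *slope* to every surviving candidate $v$ and column $j$. It describes how $Bv$ changes with column $j$ among Bob's remaining inputs. The slope starts at $v_j$, and it is zero once column $j$ is allowed to differ. Our potential forces it to move by only a small *additive* amount per $N$ bits of communication. Every coordinate of a surviving $v$ must then be small, which is impossible for a unit vector.

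## 5. The lower bound

Logarithms are natural. We write $|z|$ for the Euclidean norm and $\|z\|=|z|/\sqrt r$ for the root mean square of $z\in\mathbb R^r$. Throughout, $d$ is sufficiently large. We make no attempt to optimize constants.

### 5.1 Approximate null vectors

Set

$$q=d^4,\quad \delta=d^{-7/3},\quad \tau=d^{-7/4},\quad K=e^{25},\quad \eta=e^{23}K\tau,\quad L=\lceil200\,d^2\log^2d\rceil .$$

Let $N$ be a positive multiple of $L$, and divide $N$ rows into $L$ equal *blocks*. Let $\mathcal G=\{0,1/q,\dots,(q-1)/q\}^{N\times d}$. Fix a $d^{-4}$-net $\mathcal V$ of the unit sphere of $\mathbb R^d$ with $|\mathcal V|\le(3d^4)^d$, and put $\beta=1/(8d|\mathcal V|)$.

In the problem $\mathrm{NULL}(N,d)$, Alice has $A\in\mathcal G$ and Bob has $B\in\mathcal G$. They are promised that $Ae_j=Be_j$ for some $j$. Their transcript must determine a vector $v\in\mathcal V$ with

$$\|(A-B)v\|\le\delta/\sqrt L. \tag{1}$$

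### 5.2 The potential

For a set $R$ of columns, an *$R$-fibre* is a maximal set of matrices in $\mathcal G$ that agree outside $R$. We abbreviate $R\cup\{j\}$ to $R+j$. For $\mathcal S\subseteq\mathcal G$, let $\mathcal S^\square=\mathcal S+[0,1/q)^{N\times d}$, and define

$$\Phi(\mathcal S,R)=\sup_{C,\,M}\ \det(M)^{N/4}\int_{\mathbb R^{N\times R}}\mathbf 1[C+D\in\mathcal S^\square]\;e^{-\pi\operatorname{tr}(DMD^T)}\,dD. \tag{2}$$

Here $C\in\mathbb R^{N\times d}$, the symmetric matrix $M\succeq I$ is indexed by $R$, and $D$ is padded with zero columns. We call $(C,M)$ a *window*, and the quantity maximized its *value*. For nonempty $\mathcal S$ we have $\Phi(\mathcal S,\emptyset)=1$.

### 5.3 The adversary

The adversary keeps sets $\mathcal A,\mathcal S\subseteq\mathcal G$, a set $R$ of *released* columns, and a collection of *recorded* $(N/L)\times d$ matrices. A *partner* of $B$ is a matrix $A\in\mathcal A$ that agrees with $B$ outside $R$. Three invariants hold.

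- Every pair in $\mathcal A\times\mathcal S$ produces the transcript so far.
- Every $B\in\mathcal S$ has a partner.
- Every recorded matrix is a block of $A-B$ for all $(A,B)\in\mathcal A\times\mathcal S$.

A vector $v\in\mathcal V$ is *live* if $\|\omega v\|\le\delta$ for every recorded $\omega$. A matrix $B\in\mathcal S$ is *exposed* if $\|(A-B)v\|>\tau/4$ for some partner $A$ and some live $v$.

**Talk.** Choose a partner for each $B\in\mathcal S$. Run the protocol on each such pair for $N$ more bits, or until it ends. Keep the matrices $B$ with the most frequent continuation, and let $\mathcal A$ consist of their chosen partners.

**Record.** This applies if at least half of $\mathcal S$ is exposed. For each exposed $B$, choose a partner $A$ and a block on which $(A-B)v$ has root mean square above $\tau/4$ for some live $v$. Find the most frequent triple consisting of the block index and the contents of that block in $A$ and in $B$. Keep the corresponding matrices $B$ and their chosen partners. Record the block of $A-B$.

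**Clean.** When Record does not apply, discard the exposed matrices.

**Release.** This applies if some $j\notin R$ and $\mathcal S'\subseteq\mathcal S$ satisfy

$$|\mathcal S'|\ge\beta|\mathcal S|,\qquad \Phi(\mathcal S',R+j)\le e^{-2N}\Phi(\mathcal S,R).$$

Replace $(\mathcal S,R)$ by $(\mathcal S',R+j)$.

Each operation preserves the invariants. For Talk this is because the inputs producing a given partial transcript form a product set. The protocol is extended arbitrarily to pairs outside the promise.

> **Algorithm 2: The adversary**
>
> Start with $\mathcal A=\mathcal S=\mathcal S_0=\mathcal G$, $R=R_0=\emptyset$ and nothing recorded. For $t=1,2,\dots$:
>
> (a) If the protocol is still running, Talk. Otherwise let $v$ be its output, add to $R$ an index $j$ with $|v_j|\ge d^{-1/2}$, and make this the last stage.
>
> (b) Record for as long as possible, then Clean. If Release applies, perform it and repeat (b).
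>
> (c) Call the resulting sets $\mathcal S_t$ and $R_t$. Discard the exceptional matrices defined in Appendix A.3.

### 5.4 Main results

**Theorem 1.** For every loss satisfying P1 there is $\epsilon_0>0$ with the following property. Assume P2 and

$$k=\min\{m,\ \sqrt n/\log n,\ \lambda^{-1/9}\}\ge1/\epsilon_0 .$$

Suppose a deterministic protocol returns $w$ with $F(w)\le F^*+\epsilon_0$ for all labels and all $X\in[0,1]^{n\times m}$ whose entries have at most $9\log_2k$ binary places. Then its cost is at least $\epsilon_0nk$ bits.

When $k=m$, the two groups can exchange all their data with $O(nm\log m)$ bits, so the bound is tight up to a logarithmic factor. Theorem 1 follows from the next result.

**Theorem 2.** For all sufficiently large $d$ and every positive multiple $N$ of $L$, every deterministic protocol for $\mathrm{NULL}(N,d)$ has cost greater than $Nd$.

## 6. Consequences

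**Outer iterations.** A binary AllReduce tree has a link with at least a quarter of the nodes on each side. With equal feature blocks, Theorem 1 applies to the traffic on that link. Dividing by the traffic per iteration gives the following.

**Corollary 3.** Consider a deterministic method on such a tree that sends $O(n)$ numbers of $b$ bits over each link per outer iteration. Under the hypotheses of Theorem 1, it needs $\Omega(k/b)$ outer iterations in the worst case.

This covers greedy DBCD with a deterministic inner solver, for any working set size and any amount of inner work.

**Separable data.** The difficulty remains when only a separator is wanted.

**Corollary 4.** Assume P2, and let $k=\min\{m,\sqrt n/\log n\}$ be sufficiently large. Consider data with $O(\log k)$-bit entries in $[-1,2]$, for which some unit vector $w$ has $c_iw^Tx_i\ge k^{-5}$ for all $i$. Every deterministic protocol that finds a strict linear separator of such data has cost $\Omega(nk)$.

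**Randomization.** Determinism cannot be dropped from Theorem 1. The next statement is a direct use of the iterative Hessian sketch of Pilanci and Wainwright (2016), included for comparison.

**Proposition 5.** Let $\ell(t)=(1-t)^2$, $X\in[0,1]^{n\times m}$, $m\le n$ and $\lambda,\epsilon\ge n^{-O(1)}$. Two nodes with shared random bits can reach accuracy $\epsilon$, with probability at least $2/3$, using $O((m^2+n\log n)\log n)$ bits.

For $m=\lfloor\sqrt n/\log n\rfloor$ and $\lambda=m^{-9}$, the randomized cost is thus $O(n\log^2n)$ and the deterministic cost is $\Omega(n^{3/2}/\log n)$.

## 7. Conclusion

On tall, weakly regularized problems, deterministic training costs nearly as much as moving the data in the worst case. For least squares a random sketch removes almost all of this cost, while deterministic local work cannot.

The result is asymptotic, its constants are very large, and the hard inputs may be dense. It does not conflict with the practical gains reported for DBCD. It also does not cover a partition drawn at random after the data are fixed, since that partition is itself a source of randomness.

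Two questions remain open here. For $m\gg\sqrt n$ our bound stops at $n^{3/2}/\log n$, and we do not know whether it continues to $n\min\{n,m\}$. We have also not determined the best exponent of $\lambda$.

## Appendix A. Proof of Theorem 2

Suppose a protocol has cost at most $Nd$, and run Algorithm 2 against it. There are at most $d+1$ stages. We will use the fact that a $\|\cdot\|$-ball of radius $r$ in $\mathbb R^N$ has volume at most $(\sqrt{2\pi e}\,r)^N\le(5r)^N$.

### A.1 Windows

A unit vector $v$ is *pinned* on $(\mathcal S,R)$ if $\|(B-B')v\|\le\tau/2$ whenever $B,B'\in\mathcal S$ lie in the same $R$-fibre. Given $v$ and $j$, a *line* is a pair $(\alpha,s)\in\mathbb R^N\times\mathbb R$, and $s$ is its slope. The line *fits* $B$ if

$$\|Bv-\alpha-sBe_j\|\le2K\tau .$$

**Lemma 1.** Let $\mathcal S$ be nonempty. In (b) and (c), let $j\notin R$.

(a) $\Phi$ is monotone in $\mathcal S$, and $e^{-N|R|}|\mathcal S|/|\mathcal G|\le\Phi(\mathcal S,R)\le1$.

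(b) If the members of $\mathcal S$ in each $(R+j)$-fibre have at most $\rho q^N$ different $j$-th columns, then $\Phi(\mathcal S,R+j)\le\sqrt\rho\,\Phi(\mathcal S,R)$.

(c) Suppose $v$ is pinned on $(\mathcal S,R)$ and $\Phi(\mathcal S,R+j)>e^{-2N}\Phi(\mathcal S,R)$. Then there are an $(R+j)$-fibre, a line, and at least $e^{-6N}q^N$ values of the $j$-th column occurring in $\mathcal S$ on that fibre, such that the line fits every member of $\mathcal S$ in the fibre having one of these values.

*Proof.* (a) Monotonicity is clear. The full Gaussian integral equals $\det(M)^{-N/2}$, which gives the upper bound. For the lower bound, take $M=I$ on the densest $R$-fibre and set the entries of $C$ in the columns $R$ to $1/2$. The weight on $\mathcal S^\square$ is then at least $e^{-\pi N|R|/4}\ge e^{-N|R|}$.

(b) Put $\phi=\Phi(\mathcal S,R)$ and take a window $(C,M)$ for $R+j$. Write $D=(D_R,z)$, where $z$ is column $j$. Completing the square gives a vector $y$ and a number $\mu$ with

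$$\operatorname{tr}(DMD^T)=\operatorname{tr}(UM_0U^T)+\mu|z|^2,\qquad U=D_R-zy^T .$$

Here $M_0=M_{RR}\succeq I$, $\mu=1/(M^{-1})_{jj}\ge1$ and $\det M=\mu\det M_0$.

Call the points $C+D\in\mathcal S^\square$ with a given $z$ a *slice*. The value of the window is

$$\mu^{N/4}\int e^{-\pi\mu|z|^2}Z(z)\,dz, \tag{3}$$

where $Z(z)$ is the value of a window for $R$ with matrix $M_0$. Thus $Z(z)\le\phi$, and $Z(z)=0$ on empty slices. For any measurable $T\subseteq\mathbb R^N$,

$$\mu^{N/4}\int_Te^{-\pi\mu|z|^2}dz\le\mu^{N/4}\min\{\operatorname{vol}T,\ \mu^{-N/2}\}\le\min\{1,\sqrt{\operatorname{vol}T}\}. \tag{4}$$

The values $z$ with nonempty slices have volume at most $\rho$, which proves (b).

(c) Choose a window of value greater than $e^{-2N}\phi$, and keep the notation above. Put $a=v_R$, $s=v_j+y^Ta$ and $\alpha=Cv-sCe_j$. Every point $Y=C+D$ satisfies

$$Yv-\alpha-sYe_j=Ua. \tag{5}$$

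Let $T$ be the set of $z$ whose slice is nonempty and has $\|Ua\|\le K\tau$ at all its points. This set is semialgebraic, hence measurable. We claim that

$$Z(z)\le e^{-3N}\phi\qquad(z\notin T). \tag{6}$$

Take $z\notin T$ with a nonempty slice. At some point of the slice, $p=Ua$ has $\|p\|>K\tau$. In particular $a\ne0$. Since $v$ is pinned, every point of the slice satisfies

$$\|Ua-p\|\le\tau/2+\sqrt d/q\le\tau .$$

Let $\sigma^2=a^TM_0^{-1}a$ and write

$$\operatorname{tr}(UM_0U^T)=Q(U)+|Ua|^2/\sigma^2 .$$

The form $Q$ is unchanged when a multiple of $(M_0^{-1}a)^T$ is added to any row of $U$. Consider a new window for $R$, with matrix $M_1=M_0+aa^T/\tau^2$, centred at $U=p(M_0^{-1}a)^T/\sigma^2$. Its quadratic form is

$$Q(U)+(\sigma^{-2}+\tau^{-2})\,|Ua-p|^2 .$$

With $x=\sigma^2/\tau^2$ we have $\det M_1=(1+x)\det M_0$. On the slice, the old Gaussian weight divided by the new one is at most

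$$\exp\Big(\pi N\Big[1-\frac{(K-1)^2-1}{x}\Big]\Big)\le\exp\Big(\pi N\Big[1-\frac{K^2}{2x}\Big]\Big).$$

The new window has value at most $\phi$. Therefore

$$Z(z)\le\phi\,\exp\Big(N\Big[\pi-\frac{\pi K^2}{2x}-\frac14\log(1+x)\Big]\Big).$$

For $x\le K$ the bracket is at most $\pi-\pi K/2$. For $x>K$ it is at most $\pi-25/4$. Both are below $-3$, which proves (6).

By (3), (4) and (6), $\sqrt{\operatorname{vol}T}\ge e^{-2N}-e^{-3N}\ge e^{-3N}$. So the columns $Ce_j+z$ with $z\in T$ meet at least $e^{-6N}q^N$ grid cubes.

It remains to pass to grid points. Since $(5e^{-8})^N<e^{-6N}$, the set $T$ contains two points at $\|\cdot\|$-distance at least $e^{-8}$. Applying (5) in their slices gives $|s|\le e^8(\sqrt d+2K\tau)$. Rounding $Y$ down to the grid therefore changes the left side of (5) by at most $(\sqrt d+|s|)/q\le\tau$. Hence $(\alpha,s)$ fits all the required matrices. ∎

### A.2 The cost of the operations

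The *loss* of an operation is the decrease it causes in $\log|\mathcal S|$.

**Lemma 2.** As long as every step (c) has kept at least half of $\mathcal S$, the total loss of all operations other than Talk is at most $N$.

*Proof.* We first count the Records. Define

$$W=\delta^2I+\frac LN\sum_\omega\omega^T\omega,$$

where the sum is over the recorded matrices. After $r$ Records, every live $v$ has $v^TWv\le(r+1)\delta^2$. The next Record increases $v^TWv$ by more than $\tau^2/16$ for one such $v$. It therefore at least doubles $\det W$ whenever

$$r+1\le\tau^2/(16\delta^2)=d^{7/6}/16 .$$

Each term $(L/N)\,\omega^T\omega$ has operator norm at most $d$. So, for $r\le d^{7/6}/16$,

$$2^r\le(1+rd/\delta^2)^d\le d^{7d}.$$

Since $7d\log_2d+1<d^{7/6}/16$ for large $d$, there are never more than $7d\log_2d$ Records.

One Record loses at most $\log(2L)+(2dN/L)\log q$. All of them together lose at most

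$$81Nd^2\log^2d\,/L+O(d\log^2d)\le N/2 .$$

There are at most $d$ Releases, each losing at most $\log(1/\beta)=O(d\log d)$. There are $O(d)$ Cleans and steps (c), each losing at most $\log2$. These losses total $O(d^2\log d)\le L/2\le N/2$. ∎

In particular, step (b) terminates. A Talk loses at most $N\log2$, so under the hypothesis of Lemma 2,

$$|\mathcal S_t|\ge e^{-2N}|\mathcal S_{t-1}|. \tag{7}$$

### A.3 Slopes

At the end of step (b), no member of $\mathcal S_t$ is exposed. Two members in the same $R_t$-fibre have a common partner. By the triangle inequality, every live $v$ is pinned on $(\mathcal S_t,R_t)$. Moreover, Release does not apply.

For $j\notin R_t$, call $B\in\mathcal S_t$ *$j$-heavy* if more than a fraction $e^{4N}q^{-N}$ of the members of $\mathcal S_t$ in its $(R_t+j)$-fibre share its $j$-th column.

**Lemma 3.**

(a) For each $j\notin R_t$, fewer than $\beta|\mathcal S_t|$ matrices are $j$-heavy.

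(b) For each live $v$ and each $j$, one can give every $(R_t+j)$-fibre a list of at most $e^{6N}$ lines, so that fewer than $\beta|\mathcal S_t|$ members of $\mathcal S_t$ are fitted by no line of their list. If $j\in R_t$, all slopes can be taken to be zero.

*Proof.* (a) The heavy matrices in a fibre have at most $e^{-4N}q^N$ different $j$-th columns. If there were at least $\beta|\mathcal S_t|$ heavy matrices, Lemma 1(a) and (b) would show that Release applies to them.

(b) If $j\in R_t$, then one line of slope zero per fibre suffices, because $v$ is pinned.

Let $j\notin R_t$. In each fibre, start with all values of the $j$-th column that occur in $\mathcal S_t$ unmarked. Suppose there are a line and at least $e^{-6N}q^N$ unmarked values such that the line fits every member having one of these values. Add the line to the list and mark the values. Repeat for as long as possible. This produces at most $e^{6N}$ lines.

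Let $\mathcal S'$ consist of the matrices whose value remains unmarked. If $|\mathcal S'|\ge\beta|\mathcal S_t|$, then, since Release does not apply,

$$\Phi(\mathcal S',R_t+j)>e^{-2N}\Phi(\mathcal S_t,R_t)\ge e^{-2N}\Phi(\mathcal S',R_t).$$

Lemma 1(c) then supplies another line to add, a contradiction. ∎

Fix these lists. Let $s_t(B,v,j)$ be the slope of the first line that fits $B$ in the list of its fibre, if there is one.

At stage zero, use the single line $\alpha=\sum_{i\ne j}v_iBe_i$, $s=v_j$ on each $\{j\}$-fibre. It fits exactly, so $s_0(B,v,j)=v_j$. No member of $\mathcal S_0$ is heavy.

We can now define step (c). A matrix $B\in\mathcal S_t$ is *exceptional* if one of the following holds.

1. It is $j$-heavy for some $j\notin R_t$.
2. The slope $s_t(B,v,j)$ is undefined for some live $v$ and some $j$.
3. For some live $v$ and some $j\notin R_{t-1}$, we have $|s_t(B,v,j)-s_{t-1}(B,v,j)|>\eta$.

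The earlier slope in item 3 exists, because $B$ survived the preceding stage and the set of live vectors only shrinks.

**Lemma 4.** At most half of $\mathcal S_t$ is exceptional.

*Proof.* We use induction on $t$, so (7) is available. By Lemma 3, the first two kinds form a fraction at most $(d+d|\mathcal V|)\beta\le1/4$.

For the third kind, fix $v$, $j$ and an $(R_{t-1}+j)$-fibre. This fibre lies inside one $(R_t+j)$-fibre, so it determines both the old list and the new one. If lines $(\alpha,s)$ and $(\alpha',s')$ both fit $B$ and $|s-s'|>\eta$, then

$$\Big\|Be_j-\frac{\alpha'-\alpha}{s-s'}\Big\|\le\frac{4K\tau}\eta=4e^{-23}.$$

The grid cubes of such columns lie in a ball of radius $5e^{-23}$, whose volume is at most $e^{-19N}$. There are at most $e^{12N}$ pairs of lines. Hence at most $e^{-7N}q^N$ values of $Be_j$ are involved.

No member of $\mathcal S_t$ was $j$-heavy at stage $t-1$. So each of these values that occurs in $\mathcal S_t$ accounts for at most a fraction $e^{4N}q^{-N}$ of the members of $\mathcal S_{t-1}$ in the fibre. Summing over fibres and using (7), the number of matrices concerned is at most

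$$e^{-3N}|\mathcal S_{t-1}|\le e^{-N}|\mathcal S_t| .$$

Finally we sum over $v$ and $j$, using $d|\mathcal V|e^{-N}\le1/4$. ∎

### A.4 The contradiction

By Lemmas 2 and 4, the final set $\mathcal S$ is nonempty and

$$\log(|\mathcal G|/|\mathcal S|)\le Nd\log2+N .$$

The potential starts at $1$, and each Release multiplies it by at most $e^{-2N}$. Shrinking $\mathcal S$ does not increase it. Neither does the index added in the last stage, by Lemma 1(b) with $\rho=1$. With Lemma 1(a) we get

$$e^{-N|R|}\,|\mathcal S|/|\mathcal G|\le\Phi(\mathcal S,R)\le e^{-2N(|R|-1)} .$$

Thus $|R|\le d\log2+3<d$.

Take $B\in\mathcal S$ and a partner $A$. They share a column and produce the chosen transcript, so the output $v$ satisfies (1). Each block of $(A-B)v$ then has root mean square at most $\delta$. Every recorded matrix is a block of $A-B$, so $v$ was live at all stages.

Let $j$ be the index chosen in the last stage, and let $t$ be the first stage with $j\in R_t$. Then $s_0(B,v,j)=v_j$ and $s_t(B,v,j)=0$. Since $B$ was never exceptional,

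$$d^{-1/2}\le|v_j|\le t\eta\le(d+1)\,e^{48}d^{-7/4}.$$

This fails for large $d$, which proves Theorem 2. ∎

## Appendix B. Proof of Theorem 1

Constants in this proof depend only on $\ell$. Put $\gamma=\ell(0)-\ell(t_0)>0$ and $\psi(t)=\ell(t)+\ell(-t)-2\ell(0)$. Convexity gives $\psi\ge0$ and $\ell(-|t|)\ge\ell(0)+\gamma|t|/t_0$. Since $\ell\ge0$,

$$\psi(t)\ge\gamma|t|/t_0-\ell(0). \tag{8}$$

Let $d$ be the largest power of two not exceeding $\epsilon_1k$, where $\epsilon_1\le1/4$ is a small constant. We choose $\epsilon_1$ so that $5L\le n$ and $20t_0\epsilon_1^9\le\gamma/4$. We then choose $\epsilon_0\le\gamma/40$ so small that $d$ is sufficiently large. Let $N$ be the largest multiple of $L$ with $5N\le n$. Then $n\le10N$.

Take an instance $(A,B)$ of $\mathrm{NULL}(N,d)$, with rows $A_i$ and $B_i$. Use $d$ features on each side and set all other features to zero. Write $u$ and $u'$ for the weights of Alice's and Bob's chosen features. With $\zeta=d^{-9}$ and $r=\lfloor N/d\rfloor$, form these examples:

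- $(A_i,B_i)$ for each $i\le N$, once with each label;
- $(e_j,e_j)$ for each $j\le d$, $r$ times with each label;
- $(\zeta\mathbf 1,0)$, $N$ times with label $1$;
- zero examples, to bring the total to $n$.

Each player can build his or her columns alone, and the entries have the required form. We have

$$nF(w)=(n-N)\ell(0)+N\,G(u,u')+n\lambda\|w\|_1,$$

where

$$G(u,u')=\frac1N\sum_i\psi(A_iu+B_iu')+\frac rN\sum_j\psi(u_j+u'_j)+\ell(\zeta\mathbf 1^Tu).$$

If column $j$ is common, the choice $u=-u'=(t_0/\zeta)e_j$ gives $G=\ell(t_0)$. Its penalty satisfies

$$n\lambda\|w\|_1=2n\lambda t_0d^9\le20Nt_0\epsilon_1^9\le N\gamma/4 .$$

Also $n\epsilon_0\le N\gamma/4$. The returned weights therefore satisfy $G(u,u')\le\ell(0)-\gamma/2$.

All three terms of $G$ are nonnegative. By (8), and since $r/N\ge1/(2d)$,

$$\frac1N\|Au+Bu'\|_1=O(1),\qquad \|u+u'\|_1=O(d).$$

Continuity of $\ell$ at zero gives $|\zeta\mathbf 1^Tu|=\Omega(1)$, and hence $|u|=\Omega(d^{17/2})$. Since

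$$(A-B)u=(Au+Bu')-B(u+u'),$$

the unit vector $\hat v=u/|u|$ satisfies $\frac1N\|(A-B)\hat v\|_1=O(d^{-15/2})$. Every entry of $(A-B)\hat v$ is at most $\sqrt d$ in absolute value. Therefore

$$\|(A-B)\hat v\|=O(d^{-7/2}). \tag{9}$$

Alice announces the nearest $v\in\mathcal V$, using $O(d\log d)$ bits. This adds at most $d^{-7/2}$ to the residual. Since $\delta/\sqrt L=\Theta(d^{-10/3}/\log d)$, condition (1) holds for large $d$.

By Theorem 2, the training protocol has cost at least $Nd-O(d\log d)=\Omega(nk)$. Decreasing $\epsilon_0$ if necessary completes the proof. ∎

## Appendix C. Proofs for Section 6

**Proof of Corollary 4.** Choose $d$ and $N$ as in Appendix B, and put $\zeta=d^{-5}$. For each pair $(a,b)$ among $(A_i,B_i)$ and $(e_j,e_j)$, include $(a+\zeta\mathbf 1,b)$ with label $1$ and $(a-\zeta\mathbf 1,b)$ with label $-1$. Repeat examples to reach $n$.

A common column $j$ gives the separator $(e_j,-e_j)/\sqrt2$, whose margin is $\zeta/\sqrt2\ge k^{-5}$.

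Conversely, any strict separator $(u,u')$ satisfies

$$|a^Tu+b^Tu'|<\zeta\mathbf 1^Tu\le\zeta\sqrt d\,|u|$$

for all these pairs. So $u\ne0$ and $\|(A-B)u\|_\infty\le(1+d)\zeta\sqrt d\,|u|$. This gives (9), and the proof ends as in Appendix B. ∎

**Proof of Proposition 5.** Let $f$ be the loss term, with Hessian $H=\frac2nX^TX$. The nodes exchange a common Gaussian sketch of their columns, with $O(m)$ rows. By the standard subspace embedding bound, with probability at least $2/3$ its scaled Gram matrix $\hat H$ satisfies $H\preceq\hat H\preceq2H$.

Since $F(0)=1$, a minimizer $w^*$ lies in the ball $\|w\|_1\le1/\lambda$. Start from zero. At an iterate $w$, the nodes exchange their parts of $Xw$ and then of $\nabla f(w)$. Both minimize, over the ball,

$$Q(z)=f(w)+\nabla f(w)^T(z-w)+\tfrac12(z-w)^T\hat H(z-w)+\lambda\|z\|_1 .$$

The bounds on $\hat H$ give $F\le Q$ and $Q\big(\tfrac{w+w^*}2\big)\le\tfrac12(F(w)+F^*)$.

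Rounding every transmitted number to $O(\log n)$ bits changes $Q$ by at most $\epsilon/8$ on the ball. The next iterate $w^+$ thus satisfies

$$F(w^+)-F^*\le\tfrac12(F(w)-F^*)+\epsilon/4 .$$

So $O(\log n)$ iterations suffice. Each sends $O(n)$ numbers, and the sketch takes $O(m^2)$ numbers. ∎
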